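# The construction of shallow multi-layered perceptrons: the cost of real inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear combinatorial optimization problems whose feasible solutions are integer vectors of polynomial bit length. We determine which of them are solved exactly, for all real objectives, by hard-limiting perceptrons of polynomial size and polylogarithmic depth. For every $k\ge1$, a problem of size $\nu$ has such perceptrons with $O(\log^k\nu)$ layers if and only if its polytope has polynomially many edge directions and its version with binary coded objectives is in $\mathrm{TC}^k$. The criterion extends to a fixed number of layers if and only if integer determinants are in $\mathrm{TC}^0$. The first hidden layer can always be kept minimal, at polynomial size and polylogarithmic depth, if and only if $\mathrm P\subseteq\mathrm{NC}$. For problems that meet the criterion we also obtain exact ReLU networks of polynomial size and depth $O(\log^k\nu)$ for the optimal value. All networks and circuit classes are non-uniform.

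*Key words:* minimal multi-layered perceptrons, threshold circuits, combinatorial optimization problems, edge directions, parallel complexity

## 1 Introduction

A perceptron with hard-limiting units sees its real inputs only once. Its first layer tests them against a fixed list of hyperplanes, and the other layers must work with the resulting bits. A parallel algorithm has access to the digits of its input, so it does not automatically yield a perceptron.

Zwietering, Aarts & Wessels [19] proposed to construct small perceptrons for optimization problems layer by layer, starting with a minimal first hidden layer. For sorting this gave three layers and a quadratic number of units. They observed that a problem with small, shallow perceptrons has a fast parallel algorithm, and they closed with the challenge of finding efficient perceptrons for problems known to have such an algorithm. Their work identifies one obstacle: the first layer must contain every hyperplane along which the optimal solution changes.

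We show that, for linear objectives and at least logarithmically many layers, there is no other obstacle (Theorem 3). The main step is a perceptron that rounds a real vector to an integer vector with the same signs on a given list of integer linear forms. It consists of a fixed number of layers and one round of determinant computations (Theorem 2).

Two further theorems show that the features of this construction cannot be avoided.

- There is a problem with few hyperplanes and a constant-depth algorithm for which every small perceptron computes determinants (Theorem 4).
- Our first layer is larger than the minimum. There are problems for which a minimal first layer forces the remaining layers to evaluate an arbitrary Boolean circuit, whereas one additional unit makes a fixed number of layers sufficient (Theorem 5).

Hence minimizing the first layer can destroy parallel efficiency, unless $\mathrm P\subseteq\mathrm{NC}$.

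The closest recent work concerns rectified linear units (ReLU). Kolman, Koreček & Tiwary [12] turn polynomial-time optimization algorithms into exact ReLU networks of polynomial size, and they report concurrent results of Barez and of Black et al. Their construction runs a number of consecutive rounds that is linear in the dimension. For problems with polynomially many edge directions we preserve depth as well (Theorem 6 and Corollary 2).

Section 2 fixes the model and recalls the bound on the first layer. Section 3 contains the theorems and their proofs. Section 4 relates the construction to known algorithms, and Section 5 lists what remains open.

## 2 Reformulation and first results

Let $\Theta(\lambda)=1$ for $\lambda\ge0$ and $\Theta(\lambda)=0$ otherwise. A *perceptron with $L$ layers* is a composition of $L$ maps $u\mapsto\Theta(Wu+\theta)$, with arbitrary real weights and with $\Theta$ applied to each coordinate. Its size is the total number of units. A perceptron with 0–1 inputs is a *threshold circuit*. Integers are coded in two's complement, so an integer is a linear function of its bits.

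A family of Boolean functions, indexed by $\nu$, is in $\mathrm{TC}^k$ if it has threshold circuits of polynomial size with $O(\log^k\nu)$ layers. The union of these classes is $\mathrm{NC}$. No uniformity is required. We use two standard facts.

**(F1)** Comparison, iterated addition, multiplication and division with remainder of integers are in $\mathrm{TC}^0$, and so is look-up in a table of polynomial size; see Siu, Bruck, Kailath & Hofmeister [17] and Hesse, Allender & Barrington [8].

**(F2)** For every $r$ there is a layered acyclic graph of size polynomial in $r$ with the following property. Its arcs are labelled by $\pm1$ or by signed entries of an $r\times r$ matrix, and the determinant is the sum, over all paths from source to sink, of the product of the labels; see Mahajan & Vinay [15].

By (F2) a determinant is an entry of a product of polynomially many matrices. Multiplying them in a balanced tree shows that integer determinants are in $\mathrm{TC}^1$.

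**Definition 1** Let $V\subset\mathbb Z^n$ be finite, with $|V|\ge2$. For $x\in\mathbb R^n$, let $v(x)$ be the lexicographically largest $v\in V$ that maximizes $v\cdot x$. A perceptron *solves* $V$ if it outputs the bits of $v(x)$ for every $x\in\mathbb R^n$.

A *problem* is a sequence $(V_\nu)$ of such sets, whose dimension and bit length are bounded by a polynomial in $\nu$. Its *binary version* is the map $x\mapsto v(x)$ on binary coded integer vectors. We say that it is in $\mathrm{TC}^k$ if this holds for every polynomial bound on the bit length of $x$.

The lexicographic rule plays the role of the preference measure in [19].

**Definition 2** From each class of parallel edges of the convex hull of $V$ choose one edge. Take the difference of its end points, with the sign that makes the first non-zero entry positive. These vectors form the set $D=D(V)$ of *edge directions*.

We write $x_\varepsilon=x+(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$, where $\varepsilon>0$ is always sufficiently small for the given $x$. Then $v(x)$ is the unique maximizer for $x_\varepsilon$. If the first non-zero entry of $a$ is positive, then

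$$a\cdot x_\varepsilon>0\ \text{ if }\ \Theta(a\cdot x)=1,\qquad a\cdot x_\varepsilon<0\ \text{ if }\ \Theta(a\cdot x)=0. \tag{1}$$

**Lemma 1** *If $\Theta(d\cdot x)=\Theta(d\cdot x')$ for all $d\in D$, then $v(x)=v(x')$.*

**Proof** A vertex is the unique maximizer precisely if every edge leaving it strictly decreases the objective. By (1), this condition is the same for $x_\varepsilon$ and $x'_\varepsilon$. □

The next result is not new. The minimality of such first layers is announced in [19], and Maass [14] uses the same kind of argument for winner-take-all.

**Theorem 1** *A perceptron that solves $V$ has, for every $d\in D$, a first-layer unit whose hyperplane is $d\cdot x=0$. The minimal number of first-layer units is $|D|$.*

**Proof** The objectives for which a given edge with direction $d$ is the optimal face form a non-empty, relatively open subset of the hyperplane $d\cdot x=0$. If no first-layer unit has this hyperplane, one of these objectives lies on no first-layer hyperplane. The output is constant near that point, whereas $v$ is not.

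Conversely, by Lemma 1, $v(x)$ is a Boolean function of the $|D|$ bits $\Theta(d\cdot x)$. □

For sorting, $V$ consists of the permutations of $(1,\dots,n)$ and $|D|=\frac12n(n-1)$. For paths from the first to the last vertex of a complete acyclic digraph on $r$ vertices, the direct arc is adjacent to each other path, so $|D|\ge2^{r-2}-1$.

Theorem 1 says nothing about the complexity of the Boolean function in its proof. That is the subject of the next section.

## 3 Main Results

### 3.1 Enlarging The First Hidden Layer

Let $a_1,\dots,a_m\in\mathbb Z^n$ have entries of absolute value at most $H$. After appending the unit vectors, we may assume that they span $\mathbb R^n$. Given $x$, we want an integer vector $x'$ with $\operatorname{sgn}(a_i\cdot x')=\operatorname{sgn}(a_i\cdot x)$ for all $i$.

If only these signs are known, finding $x'$ is a linear programming problem. We let the first layer also estimate the ratios of the numbers $|a_i\cdot x|$, which turns it into a least squares problem. The ratios are unbounded and the first layer is finite, so we must show that large ratios may be truncated. Put

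$$K=(nH)^{n+1},\qquad q=1+\frac1{4m^2},\qquad T=4m^2\lceil\log_2(4m^2K)\rceil .$$

Since $q^{4m^2}\ge2$ and $q^{-1}\ge1-1/(4m^2)$, we have

$$Kq^{-T}\le\frac1{4m^2},\qquad 1-q^{-m}\le\frac1{4m}. \tag{2}$$

**Definition 3** Let $x\ne0$, $z_i=a_i\cdot x$ and $s_i=\operatorname{sgn}z_i$. Renumber the vectors so that

$$|z_1|\ge\dots\ge|z_r|>0=z_{r+1}=\dots=z_m .$$

For $i<r$, let $t_i$ be the largest $t\in\{0,\dots,T\}$ with $|z_i|\ge q^t|z_{i+1}|$. For $i\le r$, put $E_i=t_1+\dots+t_{i-1}$. The matrix $B$ has rows $b_i=s_iq^{E_i}a_i$ for $i\le r$, and the matrix $A_0$ has rows $a_i$ for $i>r$.

**Lemma 2** *Suppose that $|a_i\cdot x|\le\delta$ for all $i$ in a set $I$. Then there is a vector $u$ with $a_i\cdot u=a_i\cdot x$ for $i\in I$, and $|a_i\cdot u|\le K\delta$ for all $i$.*

**Proof** Take a maximal independent set of rows in $I$, and a non-singular square submatrix of these rows. Solve the corresponding equations with all other coordinates of $u$ equal to zero. The remaining equations in $I$ follow by linear dependence. The submatrix has a non-zero integer determinant, so Cramer's rule bounds the entries of $u$ by $n!H^{n-1}\delta\le(nH)^n\delta$. □

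**Lemma 3** *There is a vector $x^*$ with $A_0x^*=0$ and $|b_i\cdot x^*-1|\le1/(2m)$ for all $i\le r$.*

**Proof** Put $\lambda_i=q^{-E_i}/|z_i|$ for $i\le r$. The ratio

$$\frac{\lambda_{i+1}}{\lambda_i}=\frac{|z_i|}{q^{t_i}|z_{i+1}|}$$

is at least $1$, and it is less than $q$ if $t_i<T$. Cut the sequence $1,\dots,r$ into blocks after each $i$ with $t_i=T$. Let $k_1=1<k_2<\cdots$ be the first indices of the blocks. Put $\mu_0=0$ and $\mu_j=\lambda_{k_j}$; this sequence is non-decreasing.

Let $u_j$ be given by Lemma 2 for $I=\{k_j,\dots,m\}$ and $\delta=|z_{k_j}|$, and define

$$x^*=\sum_j(\mu_j-\mu_{j-1})u_j .$$

Every $u_j$ satisfies $A_0u_j=0$, hence $A_0x^*=0$.

Let $i$ lie in block $j$. Then $a_i\cdot u_h=z_i$ for $h\le j$, and therefore

$$b_i\cdot x^*=\frac{\mu_j}{\lambda_i}+\sum_{h>j}(\mu_h-\mu_{h-1})\,b_i\cdot u_h .$$

The first term lies between $q^{-m}$ and $1$. For $h>j$ we have $E_{k_h}\ge E_i+T$, so the term with index $h$ has absolute value at most

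$$\mu_h\,q^{E_i}K|z_{k_h}|=Kq^{E_i-E_{k_h}}\le Kq^{-T}.$$

There are fewer than $m$ such terms, and the result follows from (2). □

The vector $x^*$ depends on information that the perceptron does not have. We only use its existence. Let $\mathbf 1$ be the all-one vector. The matrix $\hat B=(4m^2)^{mT}B$ is integral, since $E_i\le mT$. Define

$$G(t)=\hat B^{\top}\hat B+tA_0^{\top}A_0,\qquad y(t)=\operatorname{adj}(G(t))\,\hat B^{\top}\mathbf 1 .$$

Then $y(t)$ is a polynomial in $t$ with coefficients in $\mathbb Z^n$.

**Lemma 4** *The polynomial $y(t)$ is non-zero, and its leading coefficient $x'$ satisfies $\operatorname{sgn}(a_i\cdot x')=s_i$ for all $i$.*

**Proof** For $t>0$ the matrix $G(t)$ is positive definite, and $u(t)=y(t)/\det G(t)$ minimizes

$$\|\hat Bu-\mathbf 1\|^2+t\|A_0u\|^2 .$$

Substituting $(4m^2)^{-mT}x^*$ shows that the minimum is at most $1/4$. The rows of $\hat B$ and $A_0$ span $\mathbb R^n$, so $u(t)$ is bounded for $t\ge1$. Being a rational function, it has a limit $u_\infty$ as $t\to\infty$.

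This limit satisfies $A_0u_\infty=0$ and $\|\hat Bu_\infty-\mathbf 1\|\le1/2$. Thus all entries of $\hat Bu_\infty$ are positive, and $u_\infty$ is a non-zero vector with the required signs.

Let $ct^p$ be the leading term of $\det G(t)$. Then $c>0$ and $y(t)/t^p\to cu_\infty$. Hence $x'=cu_\infty$. □

**Theorem 2** *There is a perceptron that maps every $x\in\mathbb R^n$ to the bits of a vector $x'\in\mathbb Z^n$ with $\operatorname{sgn}(a_i\cdot x')=\operatorname{sgn}(a_i\cdot x)$ for all $i$. It consists of $n$ parallel circuits for integer determinants, and a fixed number of other layers. The size of those layers and the length of all integers are polynomial in $M=m+n+\log H$. In particular, polynomial size and $O(\log M)$ layers suffice.*

**Proof** The first layer has the units

$$\Theta(\pm a_i\cdot x),\qquad\Theta\big((\pm a_i\pm q^ta_j)\cdot x\big),\qquad 1\le i,j\le m,\quad 0\le t\le T .$$

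Each sign $s_i$, and the truth of each inequality $|z_i|\ge q^t|z_j|$, is a function of a bounded number of these bits.

From the inequalities with $t=0$ we obtain the ranks of the numbers $|z_i|$ by counting, with ties broken by index, as in [19]. Counting over $t$ gives the numbers $t_i$, and addition gives the $E_i$. The integers $(4m^2)^{mT}q^{E_i}$ are read from a table with $mT+1$ entries. By (F1), a fixed number of layers therefore yields $\hat B^\top\hat B$, $A_0^\top A_0$ and $\hat B^\top\mathbf 1$.

Coordinate $j$ of $y(t)$ is the determinant of $G(t)$ with column $j$ replaced by $\hat B^\top\mathbf 1$. Its coefficients have absolute value less than $2^{w-1}$, for a polynomially bounded $w$ that is independent of $x$. We evaluate the $n$ determinants at $t=2^w$ and add $2^{w-1}\sum_{i=0}^n2^{iw}$ to each. The digits in base $2^w$ are then the coefficients, each increased by $2^{w-1}$.

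A fixed number of layers selects the leading coefficient vector, and Lemma 4 applies. If all $s_i$ vanish, we output $0$. □

**Theorem 3** *Let $k\ge1$. A problem is solved by perceptrons of polynomial size with $O(\log^k\nu)$ layers if and only if*

*(i) $|D(V_\nu)|$ is bounded by a polynomial in $\nu$, and*

*(ii) its binary version is in $\mathrm{TC}^k$.*

**Proof** Condition (i) is necessary by Theorem 1. Condition (ii) is necessary because a first-layer unit, applied to binary coded integers, is a threshold function of their bits.

Conversely, apply Theorem 2 to the vectors in $D(V_\nu)$, and feed $x'$ into the circuit for the binary version. By Lemma 1 the output is $v(x')=v(x)$. □

The sufficiency proof uses only that the answer is determined by the signs of the given forms. It therefore applies to any classification problem defined by polynomially many integer linear forms of polynomial bit length, including the points on the hyperplanes. For the complexity class named in [19] we obtain the following.

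**Corollary 1** *Suppose that the binary version of a problem is computable in polylogarithmic space. Then the problem has perceptrons of size $2^{\operatorname{polylog}\nu}$ with $\operatorname{polylog}\nu$ layers if and only if $|D(V_\nu)|\le2^{\operatorname{polylog}\nu}$.*

**Proof** A computation in space $S$, at least logarithmic in the input length, has circuits of size $2^{O(S)}$ and depth $O(S^2)$; see Borodin [2]. The vector $x'$ has $2^{\operatorname{polylog}\nu}$ bits, so $S$ is polylogarithmic in $\nu$. Now argue as for Theorem 3. □

### 3.2 A Fixed Number Of Layers

We now show that the determinants in Theorem 2 are needed. First we describe how to hide a labelling of sign vectors in the low-order bits of an optimal solution.

**Definition 4** Let $\ell_1,\dots,\ell_m\in\mathbb Z^n$ be non-zero and distinct up to sign, and let $\gamma:\{-1,1\}^m\to\{0,1\}$. Let $C$ be the least power of two that exceeds the absolute values of all entries of the $\ell_i$. Let $\mathcal A$ be the list of the vectors $\ell_i$ and $\ell_i\pm\ell_j$ with $i<j$.

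Call $x$ *regular* if $a\cdot x\ne0$ for all $a\in\mathcal A$. For regular $x$, let $\sigma(x)$ be the vector of signs of the numbers $\ell_i\cdot x$, let $j$ minimize $|\ell_j\cdot x|$, and put

$$w(x)=\gamma(\sigma(x))\,\sigma_j(x)\,\ell_j+C\sum_{a\in\mathcal A}\operatorname{sgn}(a\cdot x)\,a . \tag{3}$$

The set of all vectors $w(x)$ is denoted by $V(\ell,\gamma)$.

**Lemma 5** *The set $V=V(\ell,\gamma)$ has the following properties.*

*(i) $v(x)=w(x_\varepsilon)$ for all $x$.*

*(ii) The edge directions of $V$ are, up to scalar multiples, exactly the vectors in $\mathcal A$.*

*(iii) $\gamma(\sigma(x_\varepsilon))=1$ if and only if some entry of $v(x)$ is not divisible by $C$.*

*(iv) For a family with polynomially bounded $m$, $n$ and $\log C$, the binary version is in $\mathrm{TC}^0$ whenever $\gamma(\sigma(x))$ is computable in $\mathrm{TC}^0$ from regular integer vectors $x$.*

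**Proof** On $\mathbb R^m$ define

$$F(z)=\gamma(\operatorname{sgn}z)\min_i|z_i|,\qquad Z(z)=\sum_i|z_i|+\sum_{i<j}\big(|z_i+z_j|+|z_i-z_j|\big),$$

with $F(z)=0$ if some $z_i$ vanishes. Both functions are continuous. They are linear on the chambers of the hyperplanes $c\cdot z=0$, where $c$ is $e_i$ or $e_i\pm e_j$.

Cross one of these hyperplanes in the direction of increasing $c\cdot z$, at a point on no other hyperplane. The gradient of $Z$ increases by $2c$, and that of $F$ increases by some multiple $\tau c$. If $c=e_i$, then $\tau$ is the sum of two values of $\gamma$. Otherwise $F$ is locally either linear or equal to $\frac12(|z_i|+|z_j|-|c\cdot z|)$. In all cases $\tau\ge-1$. So $F+Z$ is convex along generic lines, and by continuity it is convex.

It follows that $f(x)=(F+CZ)(\ell_1\cdot x,\dots,\ell_m\cdot x)$ is convex and positively homogeneous. Its gradient at a regular point is $w(x)$. Hence $f(x)=\max_{v\in V}v\cdot x$, and at a regular point $w(x)$ is the unique maximizer. This proves (i).

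Since $C\ge2$, the function $f$ is the sum of a convex function and a positive multiple of $\sum_{a\in\mathcal A}|a\cdot x|$. It is therefore non-differentiable exactly on the union of the hyperplanes $a\cdot x=0$. That set is also the union of the normal cones of the edges, which proves (ii).

Part (iii) follows by reducing (3) modulo $C$.

For (iv), put $Q=4C$ and replace an integer vector $x$ by $Q^nx+(Q^{n-1},\dots,Q,1)$. The new vector is regular and has the same signs on $\mathcal A$ as $x_\varepsilon$. Now evaluate (3) by (F1). □

By (iii), one additional unit reads the label from the output of a perceptron: it is the disjunction of the last $\log_2C$ bits of all entries.

In the following problem, an input with a non-zero label contains the solution of a linear system. A circuit that knows the digits of the input can read off this solution. We split it into shares with variable signs, so that a fixed list of hyperplanes cannot.

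**Theorem 4** *There is a problem $(V_\nu)$, with polynomially many edge directions and with binary version in $\mathrm{TC}^0$, that has the following property. A perceptron for $V_\nu$ with $S<2^\nu$ units and $L$ layers yields a threshold circuit, with $S+1$ units and $L+1$ layers, that computes a requested bit of the determinant of a $\nu\times\nu$ matrix with $\nu$-bit entries.*

*Consequently, Theorem 3 holds for $k=0$ if and only if integer determinants are in $\mathrm{TC}^0$.*

**Proof** Let $b\in\{0,1\}^N$ encode a matrix and a bit position, and let $\Delta(b)$ be the requested bit.

*The linear system.* Evaluate the path sums of (F2) in topological order. Multiplication by a matrix entry is done by repeated doubling, followed by additions controlled by the bits of that entry. This gives a program of polynomial length $s$,

$$z_1=1,\qquad z_g=z_{i(g)}+c_gz_{j(g)}\quad(g=2,\dots,s),$$

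in which $z_s$ is the determinant. Here $i(g),j(g)<g$ are fixed, and each $c_g$ is $\pm1$ or $\pm b_h$ for a fixed $h$.

Write the program as $M(b)z=e_1$, with solution $z(b)$. Each row of $M(b)$ is an affine function of at most one bit. Induction on $g$ shows that $|y_g|\le(2^g-1)\|M(b)y\|_\infty$ for every vector $y$.

*The problem.* Put $R=N+\nu+1$ and $J=2^{s+2}R$. The input $x$ consists of

$$x_0\in\mathbb R,\quad \xi\in\mathbb R^N,\quad\eta\in\mathbb R^R,\quad u_1,\dots,u_R\in\mathbb R^s,\quad p_1,\dots,p_{R-1}\in\mathbb R^s .$$

We abbreviate $p_0=0$ and $p_R=x_0e_1$. For $b\in\{0,1\}^N$ and $\rho\in\{-1,1\}^R$, define the residuals

$$r_l=p_l-p_{l-1}-\rho_lM(b)u_l,\qquad l=1,\dots,R. \tag{4}$$

As $b$ and $\rho$ vary, each coordinate of $r_l$ runs through at most four linear forms in $x$. For the $\ell_i$ we take the coordinates of $\xi$ and $\eta$, and $x_0\pm Jr$ for each of these forms $r$. Repetitions up to sign are omitted.

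A sign vector determines $b$, by setting $b_h=1$ when $\xi_h>0$, and it determines $\rho=\operatorname{sgn}\eta$. Call it *valid* if both forms $x_0\pm Jr$ are positive for every coordinate $r$ of the residuals belonging to this $b$ and $\rho$. Let $\gamma$ be $\Delta(b)$ on valid sign vectors and $0$ on the others, and put $V_\nu=V(\ell,\gamma)$. By Lemma 5(ii) it has polynomially many edge directions.

Suppose that $\sigma(x)$ is valid. Then $x_0>0$ and $\|r_l\|_\infty<x_0/J$. Put $y=\sum_l\rho_lu_l$. Summing (4) gives $M(b)y=x_0e_1-\sum_lr_l$, and hence

$$|y_s/x_0-z_s(b)|\le2^sR/J=1/4 .$$

So the determinant is obtained by rounding $y_s/x_0$. By (F1) and Lemma 5(iv), the binary version is in $\mathrm{TC}^0$.

*The choice of $\rho$.* Consider a perceptron for $V_\nu$ with $S<2^\nu$ units. For $l<R$ and $w\in\mathbb R^s$, let $\kappa_l(w)$ be the vector with

$$u_l=\rho_lw,\qquad u_{l+1}=-\rho_{l+1}w,\qquad p_l=M(b)w,$$

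and all other coordinates zero. Adding it to $x$ does not change the residuals (4).

Let a first-layer unit have weight vector $a$, with part $\alpha_l$ on $u_l$ and part $\beta_l$ on $p_l$. Call the unit *blind* for $(b,\rho)$ if $a\cdot\kappa_l(w)=0$ for all $l$ and $w$. This means that

$$\rho_{l+1}\alpha_{l+1}=\rho_l\alpha_l+M(b)^\top\beta_l,\qquad l=1,\dots,R-1 .$$

If all $\alpha_l$ are non-zero, these equations determine $\rho$ from $b$ and $\rho_1$. Over all such units and all $b$, this concerns at most $2^{N+1}S<2^R$ vectors $\rho$. Fix any other $\rho$. Then every unit that is blind for some $b$ has $\alpha_l=0$ for some $l$.

*The simulation.* Let $x^{(l)}(b)$ be the point with $x_0=1$, $\xi=2b-\mathbf 1$, $\eta=\rho$ and $u_l=\rho_lz(b)$. Its other vectors $u_j$ are zero, and it has $p_j=0$ for $j<l$ and $p_j=e_1$ for $j\ge l$. All its residuals vanish, and

$$x^{(l)}(b)-x^{(l+1)}(b)=\kappa_l(z(b)). \tag{5}$$

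Let $\bar x^{(l)}(b)$ be the same point with $u_l$ replaced by zero. This is an affine function of $b$.

Choose $w_1,\dots,w_{R-1}$, independently of $b$, such that $\kappa(b)=\sum_l\kappa_l(w_l)$ satisfies $a\cdot\kappa(b)\ne0$ whenever the unit is not blind for $b$. This only requires avoiding finitely many proper subspaces. The vector $\kappa(b)$ is also an affine function of $b$.

Apply the perceptron to $x(b)=x^{(1)}(b)+\Lambda\kappa(b)$. For a first-layer unit with weights $a$ and bias $\theta$, fix an index $l$ with $\alpha_l=0$, or $l=1$ if there is none. We claim that for sufficiently large $\Lambda$, for all units and all $b$,

$$\Theta\big(a\cdot x(b)+\theta\big)=\Theta\big(\Lambda\,a\cdot\kappa(b)+a\cdot\bar x^{(l)}(b)+\theta\big). \tag{6}$$

If the unit is not blind for $b$, both sides are decided by the sign of $a\cdot\kappa(b)$. If it is blind, then $a\cdot\kappa(b)=0$ and $\alpha_l=0$. In that case (5) gives $a\cdot x^{(1)}(b)=a\cdot x^{(l)}(b)=a\cdot\bar x^{(l)}(b)$. This proves (6).

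The right-hand side of (6) is a threshold function of $b$. Substituting these functions for the first layer gives a threshold circuit for $v(x(b))$, of the same size and depth. The sign vector of $x(b)_\varepsilon$ is valid and determines $b$. By Lemma 5(iii), one more unit computes $\Delta(b)$.

If Theorem 3 holds for $k=0$, we apply this to all bit positions in parallel and find that determinants are in $\mathrm{TC}^0$. The converse follows from Theorem 2 and the proof of Theorem 3. □

### 3.3 A Minimal First Hidden Layer

The first layer in Theorem 3 is polynomially larger than the minimum given by Theorem 1. We next determine what it costs to insist on that minimum.

**Theorem 5** *For every Boolean circuit of size $s$ with one output there is a set $V$, with dimension, bit length and $|D|$ polynomial in $s$, such that:*

*(i) $V$ is solved by a perceptron of polynomial size, with a fixed number of layers and $|D|+1$ first-layer units;*

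*(ii) a perceptron for $V$ with $|D|$ first-layer units, $S$ units and $L$ layers yields a threshold circuit for the given Boolean function, with $S+1$ units and $L+1$ layers.*

*Consequently, the problems with perceptrons of polynomial size and polylogarithmic depth all have such perceptrons with a minimal first layer if and only if $\mathrm P\subseteq\mathrm{NC}$.*

**Proof** We may assume that all gates are NAND gates. Number the inputs and gates $1,\dots,s$ in topological order, with output $s$. Put $\delta=2^{-s-2}$. We use variables $x_0,\dots,x_s$ and two kinds of linear forms.

The *constraints* are $x_0$, the forms $x_g+\delta x_0$ and $(1+\delta)x_0-x_g$ for $g=1,\dots,s$, and, for each gate $g$ with predecessors $i,j$, the forms

$$x_g+x_i-(1-\delta)x_0,\qquad x_g+x_j-(1-\delta)x_0,\qquad(2+\delta)x_0-x_g-x_i-x_j .$$

The *indicators* of an input $h$ are $x_h-\delta x_0$ and $x_h-(1-\delta)x_0$.

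List all these forms in any order, and let $\ell_i$ be the $i$th form multiplied by $(4/\delta)^i$. These vectors are integral.

For a Boolean input $b$, let $x(b)$ have $x_0=1$, with the values of the inputs and gates as its other coordinates. At $x(b)$ all constraints are positive. Both indicators of $h$ are positive if $b_h=1$ and negative if $b_h=0$. Denote this sign vector by $\sigma^b$.

Before scaling, each form has absolute value in $[\delta,2]$ at $x(b)$. Therefore

$$0<|\ell_1\cdot x(b)|<|\ell_2\cdot x(b)|<\cdots . \tag{7}$$

In particular, the $\ell_i$ are non-zero and distinct up to sign. Let $\gamma(\sigma^b)$ be the output of the circuit on $b$, let $\gamma=0$ on all other sign vectors, and put $V=V(\ell,\gamma)$.

(i) Suppose that $\sigma(x)=\sigma^b$, and scale $x$ so that $x_0=1$. We show by induction that

$$|x_g-x_g(b)|\le(2^g-1)\delta .$$

For an input, the constraints and indicators bound the error by $\delta$. For a gate, let $E$ bound the errors of its predecessors. If one of them has value $0$, then $1-\delta-E<x_g<1+\delta$. If both have value $1$, then $-\delta<x_g<\delta+2E$. This completes the induction.

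Thus $\gamma(\sigma(x))=1$ precisely if $\sigma(x)$ is of the form $\sigma^b$ and $x_0-2x_s<0$. By (1) and Lemma 5(ii), the units $\Theta(d\cdot x)$ for $d\in D$ give the signs of $x_\varepsilon$ on all of $\mathcal A$. The one additional unit $\Theta(x_0-2x_s)$ then suffices to evaluate $w(x_\varepsilon)$ from (3) in a fixed number of layers.

(ii) By Theorem 1 and Lemma 5(ii), every unit of a minimal first layer has a hyperplane $a\cdot x=0$ with $a\in\mathcal A$. By (7), its output at $x(b)$ is determined by one fixed coordinate of $\sigma^b$. It is therefore a constant, an input bit or a negated input bit. Substitute these for the first layer and apply Lemma 5(iii).

For the last assertion, parts (i) and (ii) give the necessity of $\mathrm P\subseteq\mathrm{NC}$. Conversely, suppose that a problem has perceptrons of polynomial size, so that $|D|$ is polynomial. Given the bits $\Theta(d\cdot x)$, require $d\cdot x'\ge1$ where the bit is $1$ and $d\cdot x'\le-1$ where it is $0$. A multiple of $x_\varepsilon$ satisfies this system. Linear programming, followed by clearing denominators, finds an integer solution in polynomial time. If $\mathrm P\subseteq\mathrm{NC}$, it can be found in $\mathrm{NC}$. Passing it to the circuit for the binary version gives $v(x)$ by Lemma 1. □

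### 3.4 Rectified Linear Units

A *ReLU network* uses the response function $\lambda_+=\max(0,\lambda)$ in its hidden layers and has a linear output. Such a network is continuous, so we ask it for the optimal value. Sorting turns out to be the only ingredient needed beyond the perceptron.

**Theorem 6** *If $V\subset\mathbb Z^n$ is solved by a perceptron with $S$ units and $L$ layers, then $f(x)=\max_{v\in V}v\cdot x$ is computed on all of $\mathbb R^n$ by a ReLU network of size polynomial in $S+n$, with $O(L+\log S)$ layers.*

**Proof** Since $v(\lambda x)=v(x)$ for arbitrarily small $\lambda>0$, we may replace each first-layer unit with a non-zero bias by a constant. Let the non-constant units that remain be $\Theta(a_i\cdot x)$, for $i=1,\dots,m$. Choose $c$ with all $a_i\cdot c\ne0$, and put

$$t_i=\big(-(a_i\cdot x)/(a_i\cdot c)\big)_+ .$$

For $t>0$ different from all $t_i$, let $y(t)\in\{0,1\}^m$ indicate the indices with $t<t_i$. At $x+tc$, unit $i$ has output $\Theta(a_i\cdot c)$ if $y_i(t)=0$, and the opposite output otherwise. So $v(x+tc)=\Phi(y(t))$ for a threshold circuit $\Phi$ with at most $S$ units and $L$ layers.

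The function $t\mapsto f(x+tc)$ is continuous and piecewise linear, with slope $\Phi(y(t))\cdot c$ almost everywhere. For large $t$ it equals $\Phi(0)\cdot(x+tc)$.

Sort the $t_i$ as $\tau_1\ge\dots\ge\tau_m$, and put $\tau_{m+1}=0$ and $\delta_j=\tau_j-\tau_{j+1}$. Let $y^j$ be the value of $y(t)$ on $(\tau_{j+1},\tau_j)$, or $0$ if this interval is empty. Integrating the slope gives

$$f(x)=\Phi(0)\cdot x+\sum_{j=1}^m\delta_j\big(\Phi(0)-\Phi(y^j)\big)\cdot c. \tag{8}$$

A minimum or maximum of two numbers takes one ReLU layer. The sorting network of Ajtai, Komlós & Szemerédi [1] therefore gives all $\tau_j$ in $O(\log m)$ layers. One more layer computes

$$\delta_jy^j_i=\min(t_i,\tau_j)-\min(t_i,\tau_{j+1}).$$

Each unit of $\Phi$ has 0–1 inputs and can be given integer weights $w$ and an integer bias $\theta$. For $\delta\ge0$ we then have

$$\delta\,\Theta(w\cdot y+\theta)=\big(w\cdot\delta y+(\theta+1)\delta\big)_+-\big(w\cdot\delta y+\theta\delta\big)_+ .$$

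Applying this layer by layer, for all $j$ in parallel, yields the vectors $\delta_j\Phi(y^j)$. Values needed later are carried along as $\lambda=\lambda_+-(-\lambda)_+$. Finally, (8) is a linear combination of computed values. □

**Corollary 2** *Let $k\ge1$. If a problem has polynomially many edge directions and its binary version is in $\mathrm{TC}^k$, then its optimal value is computed exactly by ReLU networks of polynomial size with $O(\log^k\nu)$ layers.*

**Proof** Combine Theorems 3 and 6. □

As an example, consider spanning trees in a complete graph on $\nu$ vertices. The edge directions are differences of unit vectors. An edge belongs to the optimal tree precisely if its ends are not connected by better edges, and this test is in $\mathrm{TC}^1$. Hence $O(\log\nu)$ layers suffice at polynomial size. The cubic-size network of Hertrich & Sering [7] has $O(\nu\log\nu)$ layers.

## 4 Discussion

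The perceptron of Theorem 3 performs four tasks:

- comparison of scaled edge costs,
- rank computation,
- reconstruction of an integer objective,
- optimization for that objective.

For sorting, the ranks already form an equivalent integer objective, so the third task is trivial. This is why it does not appear in [19]. Theorem 4 shows that in general it is as hard as computing determinants.

Replacing an objective by a sign-equivalent integer vector goes back to Frank & Tardos [6]. Their algorithm handles all linear forms with bounded coefficients, but it is sequential and computes with the numbers themselves. Fournier & Koiran [5] use point location to transfer questions about additive real machines to Boolean complexity. Kane, Lovett & Moran [10] locate points with tests that combine two of the given hyperplanes, as our first layer does. In both works the tests are chosen adaptively, which a perceptron cannot do. The grouping by magnitude in Lemma 3 resembles the layered least squares method of Vavasis & Ye [18].

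Problems with few edge directions were studied by Onn & Rothblum [16] in the setting of polynomial-time algorithms. Khalife, Cheng & Basu [11] describe the functions that hard-limiting networks represent on real inputs, and give size bounds and examples in which an extra layer helps. Theorem 3 adds a necessary and sufficient condition for simultaneous efficiency in size and depth.

Several ingredients of the other proofs are borrowed. The gate inequalities in Theorem 5 are a version of the standard reduction behind the P-hardness of linear programming, a result of Dobkin, Lipton & Reiss [4]. The shares in Theorem 4 are inspired by the protection of circuits against probing; see Ishai, Sahai & Wagner [9]. Formula (8) is a Lovász extension [13], and computing with bits multiplied by a real scale is also used in [12].

## 5 Concluding Remarks

For linear problems with integer solutions of polynomial bit length, exactness on real inputs has two costs. The first layer needs a unit for each edge direction, and the later layers may need to compute determinants. Up to a polynomial increase in size and a fixed number of layers, these are the only costs. In particular, for a problem with polynomially many edge directions, ruling out perceptrons of polynomial size and polylogarithmic depth is equivalent to placing its binary version outside $\mathrm{NC}$.

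Theorems 4 and 5 establish equivalences with open questions in circuit complexity, and they give lower bounds only under the corresponding assumptions. Their polytopes have large integer coordinates. We do not know whether such examples exist with $V\subseteq\{0,1\}^n$.

For ReLU networks, Corollary 2 is only a sufficient condition, and the logarithmic term in Theorem 6 is due entirely to sorting. Two hidden ReLU layers can sort when size is unrestricted; see Brunck et al. [3]. Whether a fixed number of ReLU layers can do so at polynomial size is not settled here.
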